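# Sharp computational thresholds for manifold reconstruction under unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much noise can be added to samples from a manifold before its shape can no longer be computed? We answer this question for sub-Gaussian noise of unknown law. Let the manifold lie in $\mathbb R^D$, with reach $\tau$ and normalized volume $N$.

With unlimited computation, a number of samples linear in $D$ suffices up to noise level $\tau/\sqrt{\log N}$. For every fixed integer $h\ge1$, we give a polynomial-time algorithm that uses about $D^h$ samples and tolerates noise of order $\tau N^{-1/(2h)}$. Each of these thresholds is tight for statistical query (SQ) algorithms. Once the noise is larger by a constant factor, even deciding whether the manifold is connected takes either exponentially many queries or the precision of about $D^{h+1}$ samples. The hard instances are built from two interlaced closed curves whose frequencies form a Bose–Chowla set.

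## 1 Introduction

A basic task in geometric inference is to recover a $k$-dimensional manifold $M\subset\mathbb R^D$ from independent samples $Y=X+Z$. Here $X$ lies on $M$, and $Z$ is noise of size $\sigma$ in each direction. One asks for a finite set whose Hausdorff distance to $M$ is a small fraction of the reach $\tau$, since such a set determines the homotopy type of $M$. The size of the problem is measured by $D$ and by the volume $N$ of $M$, counted in $k$-dimensional balls of radius $\tau$.

The noise vector has length about $\sigma\sqrt D$, so in high dimension every sample is far from $M$. Existing polynomial-time guarantees for general manifolds of positive reach require $\sigma/\tau$ to be smaller than a fixed negative power of $D$ or $N$. Three things could account for this restriction:

1. Larger noise leaves too little information in a sample of reasonable size.
2. Better efficient algorithms exist.
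3. The information is present but cannot be extracted efficiently.

We determine the role of each when the law of the noise is not given to the algorithm. The first explanation applies only above $\tau/\sqrt{\log N}$. Below that level the other two meet at an explicit sequence of thresholds. For large $D$, a budget of $D^a$ samples with $h<a<h+1$ allows noise of order $\tau N^{-1/(2h)}$ in polynomial time, and SQ algorithms of the corresponding precision can do no better.

Section 1.1 reviews earlier work, Section 1.2 describes the model of computation and states the result, and Section 1.3 outlines the arguments. The algorithms are in Section 3 and the lower bounds in Section 4.

### 1.1 Related work on noisy manifolds

Niyogi, Smale and Weinberger [22, 23], Balakrishnan et al. [1] and Fefferman et al. [12] reconstruct $M$, or its homology, when the whole noise vector is shorter than the reach. For isotropic Gaussian noise, Fefferman, Ivanov, Lassas and Narayanan [13] use principal component analysis to allow $\sigma\lesssim\tau N^{-(k+2)/4}$ in every ambient dimension. Our algorithm improves on this already for $h=1$, and it needs neither isotropy nor Gaussianity.

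Larger noise has been handled under other assumptions. In [14] the noise is isotropic Gaussian and $M$ lies on the boundary of its convex hull. Deconvolution estimators [1, 16] need the law of the noise. Capitao-Miniconi, Gassiat and Lehéricy [4] allow an unknown law under structural assumptions on the signal, but do not address running time. We know of no earlier computational lower bound for this reconstruction problem.

The closest results concern mixtures, where $M$ is a set of $N$ points. Moments of order $O(h)$ handle separation $\sigma N^{O(1/h)}$ [10, 17, 20], and polylogarithmic separation suffices for known spherical Gaussian noise [21]. For unknown bounded covariances, Diakonikolas, Kane, Pittas and Zarifis [8] prove an SQ lower bound of $D^{\Omega(1/c)}$ at separation $\sigma N^c$, with the correct exponent when $c=1/2$. We obtain matching exponents for every $h$, and our bounds hold for manifolds with one or two components.

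### 1.2 The SQ model

An SQ algorithm [19] does not see samples. It submits functions $\psi:\mathbb R^D\to[0,1]$ and receives $\mathbb E\psi(Y)$ up to an adversarial error $\xi$, called the *precision*. Answering a general query of precision $\xi$ takes about $\xi^{-2}$ samples, and we use this standard convention to compare SQ bounds with sample sizes. Moment and spectral methods fit the model, and computation between queries is unrestricted.

**Theorem 1.1 (informal).** *Fix $k,h\ge1$. There are constants $c,C>0$ such that reconstruction under unknown noise of level $\sigma$*

- *is possible from $D\cdot\mathrm{poly}(N)$ samples if $\sigma\le c\tau/\sqrt{\log N}$;*
- *is possible in polynomial time from $D^h\cdot\mathrm{poly}(N,\log D)$ samples if $\sigma\le c\tau N^{-1/(2h)}$;*
- *requires $\exp(D^{\Omega(1)})$ queries or precision $D^{-(h+1)/2+o(1)}$ if $\sigma\ge C\tau N^{-1/(2h)}$ and $D$ is large.*

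Thus noise $\tau N^{-\delta}$ is tractable for every fixed $\delta>0$, while noise $\tau N^{-o(1)}$ is intractable in the SQ model. The second conclusion also holds for Gaussian noise of unknown covariance.

### 1.3 Overview of proofs

The algorithm picks a point $c$ and pulls all samples towards it as far as it can, subject to the displacements having the moment bounds of noise. A patch of $M$ at distance $R$ from $c$ is then located with error about $\sqrt{\eta R}$, where $\eta$ is the target accuracy. Iterating brings the error down to $O(\eta)$.

This square-root recursion goes back to Charikar, Steinhardt and Valiant [5], and its sum-of-squares form to [20]. Our program minimizes a sum of unsquared distances. As a result distant patches do no harm, and the diameter of a patch enters the error additively. Treating the patch as extra noise would multiply its diameter by a power of $N$ and lose the sharp exponent.

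For the lower bound we hide a distribution with Gaussian low-order moments in a random subspace. Diakonikolas, Kane and Stewart [9] introduced this method for one hidden direction. Bubeck, Price and Razenshteyn [3] used many hidden dimensions to place two such distributions far apart. We need the separated supports to be smooth, connected and as small as possible. A closed geodesic of the $r$-dimensional torus with suitable frequencies agrees with the whole torus on $2h+1$ moments. Its reach has order $\sqrt r$, and its length is only $O(r^h)$ times its reach. This gives $\tau/\sigma\asymp N^{1/(2h)}$.

## 2 Definitions

We write $|\cdot|$ for the Euclidean norm, $d_H$ for the Hausdorff distance and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. Running time counts operations on real numbers.

**Definition 2.1.** The noise $Z$ has *level* $\sigma$ if $\mathbb E[e^{\langle v,Z\rangle}\mid X]\le e^{\sigma^2|v|^2/2}$ for all $v$. Its law may depend on $X$.

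**Definition 2.2.** An *instance with parameters* $(D,k,\tau,N,\sigma)$ consists of:

- a compact $k$-dimensional $C^2$ submanifold $M\subset\mathbb R^D$, without boundary and of reach at least $\tau$;
- a random point $X\in M$ with density at least $1/(N\omega_k\tau^k)$ with respect to volume;
- noise $Z$ of level $\sigma$.

**Definition 2.3.** An algorithm *reconstructs* $M$ if, given the parameters and access to $Y=X+Z$, it outputs with probability at least $2/3$ a finite set $S$ with $d_H(S,M)\le\tau/20$.

We use three standard facts.

- **(G1)** $M$ has reach at least $\tau$ if and only if $\mathrm{dist}(y-x,T_xM)\le|y-x|^2/(2\tau)$ for all $x,y\in M$ [11, Theorem 4.18].
- **(G2)** For $x\in M$ and $\varepsilon<\tau/2$, the volume of $M\cap B(x,\varepsilon)$ is at least $\omega_k(\varepsilon/2)^k$ [22, Lemma 5.3].
- **(G3)** If $S$ is finite and $d_H(S,M)\le\tau/20$, the union of the balls of radius $\tau/2$ around $S$ is homotopy equivalent to $M$ [22, Proposition 7.1].

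## 3 Reconstruction with few samples

The algorithm uses only a lower bound on the mass of small balls. Below, $C_1\ge7$ is an absolute constant.

**Theorem 3.1.** *Let $X$ take values in a compact set $M\subset\mathbb R^D$, with $\mathbb P(|X-x|\le\varepsilon)\ge\alpha$ for every $x\in M$. Let $Z$ have level $\sigma$, and put $K=2/\alpha$. Given $\varepsilon,\alpha,\sigma$, one can find with probability at least $2/3$ a finite set $S$ with*
$$d_H(S,M)\le10^6(\varepsilon+b)$$
*in each of the following cases.*

1. *$b=7\sigma\sqrt{\log K}$, using $D\cdot\mathrm{poly}(K)$ samples.*
2. *$b=C_1\sigma\sqrt h\,K^{1/(2h)}$ for a fixed integer $h\ge1$, using $D^h\cdot\mathrm{poly}(K,\log D)$ samples and $\mathrm{poly}(D,K)$ time.*

For a manifold take $\varepsilon=\tau/(4\cdot10^7)$. By (G2) we may take $K=O_k(N)$, and $M$ is reconstructed whenever $b\le\varepsilon$. This gives the first two items of Theorem 1.1.

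Put $\eta=\varepsilon+b$. In both cases $b\ge7\sigma\sqrt{\log K}$, because $K^{1/h}\ge(\log K)/h$.

### 3.1 Denoising towards a point

Let $\{p_j\}$ be a maximal subset of $M$ with pairwise distances greater than $2\varepsilon$. It has at most $1/\alpha$ points. Draw samples $y_i=x_i+z_i$ for $i\le n$, and let $G_j$ be the set of indices $i$ for which $p_j$ is nearest to $x_i$, with ties broken in a fixed way. Then $|x_i-p_j|\le2\varepsilon$ on $G_j$, and each index falls in $G_j$ with probability at least $\alpha$. These groups appear only in the analysis. We write $\mathrm{avg}_j$ for the average over $i\in G_j$.

**Definition 3.2.** Let $\mathcal F$ be a convex set of nonnegative convex functions on $\mathbb R^D$, compact under pointwise convergence. The sample and $\mathcal F$ are *compatible* if:

- **(F1)** $|G_j|\ge n/K$ and $\mathrm{avg}_j f(z_i)\le1$ for all $j$ and all $f\in\mathcal F$;
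- **(F2)** for each unit vector $e$ there is $f\in\mathcal F$ with $|\langle e,u\rangle|\le b(1+f(u)/K)$ for all $u$.

For $c\in\mathbb R^D$, consider the convex program
$$\text{minimize }\ \frac1n\sum_i|y_i-c-u_i|\qquad\text{subject to}\qquad\Phi(u):=\sup_{f\in\mathcal F}\frac1n\sum_if(u_i)\le2.\tag{1}$$

**Lemma 3.3.** *Assume compatibility. Let $u$ be feasible for (1) and within $\eta/K$ of the optimal value, and put $\hat x_i=y_i-u_i$. Then for every $j$, at least half of the indices $i\in G_j$ satisfy*
$$|\hat x_i-p_j|\le10\sqrt{\eta\,|p_j-c|}+64\eta.$$

*Proof.* Write $p_j-c=R_je_j$ with $R_j\ge0$ and $|e_j|=1$. Let $\bar R=\sum_j|G_j|R_j/n$, and let OPT be the value of (1).

Any feasible $u$ has $\mathrm{avg}_jf(u_i)\le2K$ for all $f\in\mathcal F$. Since $y_i-u_i-p_j=(x_i-p_j)+z_i-u_i$, conditions (F1) and (F2) give
$$\mathrm{avg}_j|\langle e_j,y_i-u_i-p_j\rangle|\le2\varepsilon+2b+3b\le5\eta.\tag{2}$$
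Projecting $y_i-c-u_i$ onto $e_j$ then shows that $\mathrm{OPT}\ge\bar R-2\varepsilon-5b$.

The point $u=z$ is strictly feasible. Lagrange duality, followed by the minimax theorem on the compact convex set $\mathcal F$, provides $\lambda\ge0$ and $f^*\in\mathcal F$ such that
$$\mathrm{OPT}=\frac1n\sum_i\inf g_i-2\lambda,\qquad g_i(w)=|y_i-c-w|+\lambda f^*(w).$$
By (F1), $\mathrm{avg}_jg_i(z_i)\le R_j+2\varepsilon+\lambda$. Hence $\mathrm{OPT}\le\bar R+2\varepsilon-\lambda$. Comparing the two bounds on OPT gives $\lambda\le4\varepsilon+5b$.

For the given $u$, the nonnegative numbers $g_i(u_i)-\inf g_i$ have mean at most $\eta/K$. Their mean on each group is therefore at most $\eta$, and
$$\mathrm{avg}_j|\hat x_i-c|\le\mathrm{avg}_jg_i(z_i)+\eta\le R_j+6\varepsilon+5b+\eta.$$
Combining this with the first inequality of (2),
$$\mathrm{avg}_j\big(|\hat x_i-c|-\langle e_j,\hat x_i-c\rangle\big)\le8\varepsilon+10b+\eta\le11\eta.\tag{3}$$

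Write $\hat x_i-c=te_j+w$ with $w\perp e_j$. By Markov's inequality applied to (2) and (3), at least half of $G_j$ satisfies both $|t-R_j|\le20\eta$ and $\sqrt{t^2+|w|^2}\le t+44\eta$. For these indices,
$$|\hat x_i-p_j|^2\le400\eta^2+88\eta t+1936\eta^2\le88\eta R_j+4096\eta^2.\qquad\square$$

### 3.2 Pruning a list of candidates

**Lemma 3.4.** *Let $T$ be a finite set such that every point of $M$ is within $r_1$ of $T$. Put*
$$\theta=\alpha/|T|,\qquad\Delta=\sigma\sqrt{8\log(8/\theta)},\qquad r_2=r_1+\varepsilon+\Delta.$$
*From $O(\theta^{-1}\log(2|T|/\delta))$ fresh samples one can find in polynomial time, with probability $1-\delta$, a set $S\subset T$ with $|S|\le1/\alpha$ and $d_H(S,M)\le5r_2$.*

*Proof.* Let each sample vote for its nearest point in $T$. We use a standard estimate for such votes, which appears for instance in [26, Proposition 2.1]. Condition on $X=x$, and choose $c'\in T$ with $|x-c'|\le r_1$. A vote for a point $c$ with $|x-c|>r_1$ implies
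$$2\langle Z,c-c'\rangle\ge|x-c|^2-|x-c'|^2\ge(|x-c|-r_1)\,|c-c'|.$$
If $|x-c|\ge r_1+\Delta$, this has probability at most $e^{-\Delta^2/(8\sigma^2)}=\theta/8$. So a candidate farther than $r_2$ from $M$ receives a vote with probability at most $\theta/8$.

Now fix $x\in M$. The event $|X-x|\le\varepsilon$ has probability at least $\alpha$, and at most $|T|\theta/8=\alpha/8$ of it goes to candidates farther than $r_2$ from $x$. Some candidate within $r_2$ of $x$ therefore receives a vote with probability at least $7\theta/8$.

Keep the candidates whose share of the votes is at least $\theta/2$. By the Chernoff bound, with probability $1-\delta$ they form a set within Hausdorff distance $r_2$ of $M$. Let $S$ be a maximal subset with pairwise distances greater than $4r_2$. Then $d_H(S,M)\le5r_2$. The points of $M$ nearest to the members of $S$ are more than $2\varepsilon$ apart, so $|S|\le1/\alpha$. $\square$

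### 3.3 The iteration

The next lemma, proved in Appendix C, supplies the family $\mathcal F$.

**Lemma 3.5.** *In each case of Theorem 3.1 there are a family $\mathcal F$ and a sample size $n$ within the stated bound such that, with probability at least $0.9$, compatibility holds and $\max_i|z_i|\le\rho:=C\sigma\sqrt{D+\log n}$. Here $C$ is an absolute constant. In case 2, a feasible solution of (1) within $\eta/K$ of the optimum can be computed in polynomial time.*

*Proof of Theorem 3.1.* Assume the event of Lemma 3.5. Given points $\hat x_1,\dots,\hat x_n$ and a radius $r$, call $\hat x_i$ *heavy* if $B(\hat x_i,2r)$ contains at least $n/(2K)$ of the points. A *summary* is a maximal set of heavy points with pairwise distances greater than $4r$. It has at most $2K$ elements. If half of the points indexed by $G_j$ are within $r$ of $p_j$, then those points are heavy, so the summary has a point within $5r$ of $p_j$.

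We maintain a set $S$ and a number $R$ with $|S|\le1/\alpha$ and $d_H(S,M)\le R$. To start, summarize the raw samples with $r=\rho+2\varepsilon$ and apply Lemma 3.4 with $r_1=5r+2\varepsilon$. This gives $R=O(\eta\sqrt{D+\log n})$.

While $R>10^6\eta$, solve (1) for each $c\in S$ and summarize the resulting points with $r=10\sqrt{\eta R}+64\eta$. The union $T$ of the summaries has at most $K^2$ points. Each $p_j$ is within $R$ of some $c\in S$, so by Lemma 3.3 every point of $M$ is within $5r+2\varepsilon$ of $T$. Apply Lemma 3.4, in which $\Delta\le\sigma\sqrt{8\log(4K^3)}\le b$. The new set has Hausdorff error at most
$$25r+15\eta=250\sqrt{\eta R}+1615\eta\le R/2.$$

The loop ends after $O(\log(DK))$ rounds. Choose $\delta$ so that all pruning steps succeed with probability $0.9$. Together they use $\mathrm{poly}(K,\log D)$ samples. $\square$

**Remark 3.6.** The level $\tau/\sqrt{\log N}$ cannot be improved. Take two $k$-spheres of radius $\tau$, translates of each other by $4\tau e$ with $|e|=1$, and give them weights $1-p$ and $p=\Theta_k(1/N)$. Noiseless samples from them have the same law as samples from one sphere with noise $4\tau(B-p)e$, where $B$ is Bernoulli$(p)$. The Kearns–Saul inequality says that $B-p$ has variance proxy $(1-2p)/(2\log\frac{1-p}p)$. For large $N$, this noise therefore has level $O(\tau/\sqrt{\log N})$.

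## 4 Lower bounds in the SQ model

**Theorem 4.1.** *For all $h,k\ge1$ there is a constant $C$, and for every $\beta\in(0,1)$ there are further constants $C',c'>0$, with the following property. Suppose that*
$$N\ge C,\qquad D\ge N^{C'},\qquad\sigma\ge C\tau N^{-1/(2h)}.$$
*Then any SQ algorithm of precision $D^{\beta-(h+1)/2}$ that decides with probability $2/3$ whether $M$ has one or two connected components makes at least $\exp(D^{c'})$ queries. This holds even when $X$ is uniform on $M$ and $Z$ is independent of $X$.*

By (G3), the same bound applies to reconstruction.

### 4.1 A hard pair of manifolds

Put $m=2h+1$ and $\mathbf e(t)=e^{2\pi it}$, and identify $\mathbb C$ with $\mathbb R^2$. The three lemmas of this subsection are proved in Appendix A. The first combines results of Bose and Chowla [2] and of Katz [18].

**Lemma 4.2.** *For every prime $r$ there are an integer $Q$ with $r\le Q\le r^h$ and distinct $a_1,\dots,a_r\in\{0,\dots,Q-1\}$ such that:*

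- *for each $\ell\le h$, different multisets of $\ell$ of the $a_j$ have different sums;*
- *$|\sum_j\mathbf e(a_js/Q)|\le(h-1)\sqrt r$ for every integer $s$ not divisible by $Q$.*

Let $n_j=mQ+a_j$. For signs $g\in\{\pm1\}^r$, define two closed curves in $\mathbb C^r$ by
$$\gamma(t)=\big(\mathbf e(n_jt)\big)_{j\le r},\qquad\gamma_g(t)=\big(g_j\,\mathbf e(n_jt)\big)_{j\le r},\qquad t\in\mathbb R/\mathbb Z.$$
Let $\Gamma_1$ be the image of $\gamma$, and let $\Gamma_2$ be the union of the two images.

**Lemma 4.3.** *There is $c_h>0$ such that, for every sufficiently large prime $r$ and a suitable $g$, both $\Gamma_1$ and $\Gamma_2$ have the following properties.*

- *$\Gamma_\nu$ is a smooth closed curve with $\nu$ components, reach at least $c_h\sqrt r$ and length at most $4\pi(m+1)r^{h+1/2}$.*
- *A uniform point of $\Gamma_\nu$ has the same moments of degree at most $m$ as a vector of $r$ independent uniform points of the unit circle.*

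The link between distinct sums and moments is classical [24]. What the lemma adds is the bound on the reach. Next we choose noise that turns the moments of a circle into those of a Gaussian.

**Lemma 4.4.** *Let $\Theta$ be uniform on the unit circle. There are $s=s(h)\in(0,1]$ and an independent random vector $W\in\mathbb R^2$ such that $s\Theta+W$ matches $\mathcal N(0,I_2)$ in all moments of degree at most $m$. The density of $W$ is at most $3/2$ times the standard Gaussian density, and $W$ has level $\sqrt{3/2}$.*

Let $X_\nu$ be uniform on $\Gamma_\nu$, and let $\mathbf W$ consist of $r$ independent copies of $W$, independent of $X_\nu$. Let $A_\nu$ be the law of $sX_\nu+\mathbf W$. The moments of degree at most $m$ of an independent sum depend only on the corresponding moments of the summands. So Lemmas 4.3 and 4.4 show that $A_1$ and $A_2$ both match $\mathcal N(0,I_{2r})$ through degree $m$.

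### 4.2 Hiding the pair in a subspace

Let $A$ be a law on $\mathbb R^p$, and let $U$ be a $p\times D$ matrix with orthonormal rows. We write $P_{A,U}$ for the law of $U^\top V+(I-U^\top U)G$, where $V\sim A$ and $G\sim\mathcal N(0,I_D)$ are independent. We write $\|A\|^2=\int(dA/d\mathcal N)^2\,d\mathcal N$, where $\mathcal N$ is the standard Gaussian law.

**Lemma 4.5.** *Fix $h$ and $\beta\in(0,1)$, and put $\delta=\beta/(4h+4)$. Let $A_1,A_2$ match $\mathcal N(0,I_p)$ through degree $2h+1$, with $\|A_\nu\|^2\le e^{p^2}$. Let $D\ge p^{4/\delta}$ be large in terms of $h$ and $\beta$. Then no SQ algorithm with precision $D^{\beta-(h+1)/2}$ and at most $\exp(D^\delta)$ queries recovers $\nu$ from $P_{A_\nu,U}$ with probability $2/3$ for all $\nu$ and $U$.*

Appendix B proves this lemma and deduces Theorem 4.1.

### 4.3 Making the noise Gaussian

The noise used above is not exactly Gaussian. A gap persists for Gaussian noise, with a weaker exponent. The following statement is a counterpart, for uniform measures on manifolds, of the mixture lower bound in [8].

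**Theorem 4.6.** *If $\sigma\ge C\tau N^{-1/(4h+2)}$, the conclusion of Theorem 4.1 holds for counting the components of $M$ when $Z\sim\mathcal N(0,\Sigma)$ is independent of $X$ and $\Sigma\preceq\sigma^2I$ is unknown.*

*Proof.* Take the Gauss–Hermite quadrature with $m+1$ nodes. The Jacobian of its first $m+1$ moments with respect to the nodes is a weighted Vandermonde matrix, so it is invertible. Let $q$ be a large prime. By the implicit function theorem, we can round the weights to multiples of $1/q$ with sum one and move the nodes to restore these moments. This gives a function $\zeta:\mathbb F_q\to\mathbb R$ whose value at a uniform point matches $\mathcal N(0,1)$ through degree $m+1\ge4$. By the Paley–Zygmund inequality, $|\zeta(x)-\zeta(x')|\ge1$ with probability at least $1/12$ for a uniform pair $x\ne x'$.

Choose independent uniform permutations $\pi_j$ of $\mathbb F_q$, one for each $j\in\mathbb F_q$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $m$, set
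$$x(f)=2^{-1/2}\big(\zeta(\pi_j(f(j)))\big)_{j\in\mathbb F_q}\in\mathbb R^q.$$
Distinct polynomials differ in at least $q-m$ places. Hoeffding's inequality then gives $|x(f)-x(f')|\ge\sqrt q/7$ except with probability $e^{-\Omega(q)}$. Fix permutations for which this holds for all of the at most $q^{2m+2}$ pairs.

Let $E_1$ consist of the points $x(f)$ whose coefficient of degree $m$ is $0$, and let $E_2$ consist of those for which it is $0$ or $1$. Then $|E_\nu|=\nu q^m$, and a uniform point of $E_\nu$ has $m$-wise independent coordinates. Adding $\mathcal N(0,I_q/2)$ gives a law $A_\nu$ that matches $\mathcal N(0,I_q)$ through degree $m$.

A Gaussian integral gives $\|\mathcal N(x,I_q/2)\|^2=(2/\sqrt3)^qe^{2|x|^2/3}$. Since $\max\zeta^2\le q$, we have $|x(f)|^2\le q^2/2$, and convexity gives $\|A_\nu\|^2\le e^{q^2}$.

Let $M$ be the product of $U^\top E_\nu$ with a $k$-sphere of radius $\sqrt q/14$, placed in $k+1$ further coordinates that carry standard Gaussian noise. It has $\nu q^m$ components, reach $\sqrt q/14$ and normalized volume $O_k(q^m)$. The noise covariance has eigenvalues $1/2$ and $1$. Choose $q\asymp N^{1/m}$, rescale, and apply Lemma 4.5 as in Appendix B.3. $\square$

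## 5 Conclusion and future directions

Under unknown noise, the statistical limit of manifold reconstruction is logarithmic in the volume. The limit for SQ algorithms is a power of the volume, whose exponent is set by the integer part of the sample exponent, and a polynomial-time algorithm attains it. Three questions remain.

1. For Gaussian noise of unknown covariance, our results place the $h$-th threshold between $\tau N^{-1/(2h)}$ and $\tau N^{-1/(4h+2)}$. We do not know its exact position.
2. Our lower bounds are confined to the SQ model. A reduction from a standard hardness assumption would extend them to all efficient algorithms.
3. In the hard instances the noise has slightly smaller variance along the hidden subspace. We do not know the thresholds for unknown noise with exactly isotropic covariance.

## Appendix A. Properties of the hard pair

**Proof of Lemma 4.2.** For $h=1$, take $Q=r$ and $a_j=j-1$.

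For $h\ge2$, let $\theta$ generate $\mathbb F_{r^h}^\times$, put $Q=r^h-1$, and define $a_j$ by $\theta^{a_j}=\theta+j$ for $j\in\mathbb F_r$. Two multisets of size $\ell\le h$ with equal sums give two monic polynomials $\prod(x+j)$ of degree $\ell$ that agree at $\theta$. Their difference has degree less than $h$, while $\theta$ has degree $h$ over $\mathbb F_r$. So the polynomials coincide, and hence so do the multisets.

Katz's theorem [18] states that $|\sum_{j\in\mathbb F_r}\chi(\theta+j)|\le(h-1)\sqrt r$ for every nontrivial multiplicative character $\chi$ of $\mathbb F_{r^h}=\mathbb F_r(\theta)$. Taking $\chi(\theta^a)=\mathbf e(as/Q)$ gives the second item. $\square$

**Proof of Lemma 4.3.** Both curves have the same constant speed, at most $2\pi(m+1)Q\sqrt r$. This gives the bound on the length. We show below that the curves are embedded and disjoint. A uniform point of $\Gamma_\nu$ is therefore obtained from a uniform $t$ and a uniform choice of component.

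*Moments.* Consider a monomial $\prod_jz_j^{p_j}\bar z_j^{q_j}$ of degree at most $m$. If $p=q$, it equals $1$ on the whole torus. If $p\ne q$, its mean on the torus is $0$. Its mean on either curve is also $0$, provided that
$$\sum_j(p_j-q_j)n_j=mQ\sum_j(p_j-q_j)+\sum_j(p_j-q_j)a_j\ne0.$$
If $\sum p_j\ne\sum q_j$, the first term on the right has absolute value at least $mQ$, and the second at most $m(Q-1)$. Otherwise $\sum p_j=\sum q_j\le h$. Then the first term vanishes, and the second is nonzero by Lemma 4.2.

*Nearby parameters.* Shifting $t$ acts on $\mathbb C^r$ by an isometry, and $\gamma_g$ is isometric to $\gamma$. So for pairs of points on one curve it suffices to compare $\gamma(t)$ with $\gamma(0)$ for $|t|\le1/2$.

Put $t_0=1/(2(m+1)Q)$. If $|t|\le t_0$, then $|n_jt|\le1/2$, so $|\mathbf e(n_jt)-1|\ge4n_j|t|$ and
$$|\gamma(t)-\gamma(0)|^2\ge16m^2Q^2t^2r.$$
By Taylor's theorem and $m\ge3$,
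$$|\gamma(t)-\gamma(0)-t\gamma'(0)|\le2\pi^2(m+1)^2Q^2t^2\sqrt r\le\frac{5}{2\sqrt r}\,|\gamma(t)-\gamma(0)|^2.\tag{4}$$

*Distant parameters.* Let $F(t)=\sum_j\mathbf e(a_jt)$ and $E(t)=\sum_{a=0}^{Q-1}\mathbf e(at)$. Fourier inversion on $\mathbb Z/Q\mathbb Z$ gives
$$F(t)=\frac1Q\sum_{s=0}^{Q-1}F(s/Q)\,E(t-s/Q).$$
For $|t|\le1/2$ we have $|E(t)|\le\min(Q,1/(2|t|))$. Together with Lemma 4.2, this gives
$$|F(t)|\le r|E(t)|/Q+O(h\sqrt r\log Q)=r|E(t)|/Q+o(r),$$
uniformly in $t$ as $r\to\infty$.

If $1/Q\le|t|\le1/2$, then $|E(t)|/Q\le1/2$. If $t_0\le|t|\le1/Q$, then $|E(t)|/Q=|\sin(\pi Qt)/(\pi Qt)|+o(1)$, which is bounded away from $1$ in terms of $h$. So there is $c_h\in(0,1/5]$ such that, for all large $r$ and all $t_0\le|t|\le1/2$,
$$|\gamma(t)-\gamma(0)|^2\ge2r-2|F(t)|\ge4c_h^2r.\tag{5}$$

*Different curves.* We have $|\gamma(t)-\gamma_g(t')|^2=2r-2H(t-t')$, where $H(t)=\sum_jg_j\cos(2\pi n_jt)$. For uniform signs and fixed $t$, Hoeffding's inequality gives $\mathbb P(H(t)>r/4)\le e^{-r/32}$. The function $H$ is $2\pi(m+1)Qr$-Lipschitz. A union bound over a grid of $O(mQ)$ points shows that, for large $r$, some $g$ has $\sup H\le r/2$. The two curves are then at distance at least $\sqrt r$.

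These estimates show that the curves are embedded and disjoint. It remains to check (G1) with $\tau=c_h\sqrt r$. For nearby parameters it follows from (4). Every other pair of points is at distance at least $2\tau$, and for such pairs (G1) is automatic. $\square$

**Proof of Lemma 4.4.** Let $G$ be a standard Gaussian in $\mathbb R^2$, with density $\varphi$. On the space of polynomials of degree at most $m$, define $T_sP(w)=\mathbb EP(w+s\Theta)$. The map $T_s-I$ lowers degrees, so $T_s$ is invertible. Also $T_s\to I$ as $s\to0$.

Integration against $\varphi$ over the unit disc defines an inner product on this space. So there is a unique polynomial $R_s$ in the space such that
$$\int_{|w|\le1}R_sP\varphi=\mathbb E(T_s^{-1}P)(G)-\mathbb EP(G)\qquad\text{for all }P.$$
It tends to $0$ with $s$. It is even, because $T_s$ commutes with $w\mapsto-w$.

Fix $s\in(0,1]$ such that $|R_s|\le1/2$ on the disc. Give $W$ the density $\varphi\cdot(1+R_s\mathbf 1_{|w|\le1})$; taking $P=1$ shows that this has mass one. Then $\mathbb EP(s\Theta+W)=\mathbb E(T_sP)(W)=\mathbb EP(G)$. Finally, since $W$ is symmetric,
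$$\mathbb Ee^{\langle v,W\rangle}=1+\mathbb E\big(\cosh\langle v,W\rangle-1\big)\le1+\tfrac32\big(e^{|v|^2/2}-1\big)\le e^{3|v|^2/4}.\qquad\square$$

## Appendix B. The SQ lower bound

We use the correlation method of [15], in the form developed for hidden subspaces in [3, 7, 9]. An application of hypercontractivity keeps the required dimension polynomial in $p$.

### B.1 Pairwise correlations

Let $A$ be one of the two laws in Lemma 4.5, let $a=dA/d\mathcal N$, and put $\Lambda=p^2$. Let $a_\ell$ be the component of $a$ of Hermite degree $\ell$. Then $a_0=1$, and $a_\ell=0$ for $1\le\ell\le m$. All norms below are Gaussian $L^q$ norms.

By Jensen's inequality under $A$,
$$\int a^{1+1/\Lambda}\,d\mathcal N=\mathbb E_A\,a^{1/\Lambda}\le\big(\|A\|^2\big)^{1/\Lambda}\le e.$$
Gaussian hypercontractivity therefore gives
$$\sum_\ell\Lambda^{-\ell}\|a_\ell\|_2^2\le\|a\|_{1+1/\Lambda}^2\le e^2.$$

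The density of $P_{A,U}$ with respect to $\mathcal N(0,I_D)$ is $1+f_U$, where $f_U(x)=a(Ux)-1$. Identify $a_\ell$ with a symmetric tensor of the same norm. The contribution of degree $\ell$ to $\langle f_U,f_V\rangle$ is then $\langle a_\ell,(UV^\top)^{\otimes\ell}a_\ell\rangle$. So if $\|UV^\top\|_{\rm op}\le\vartheta\le1/\Lambda$,
$$|\langle f_U,f_V\rangle|\le\sum_{\ell>m}\vartheta^\ell\|a_\ell\|_2^2\le e^2(\Lambda\vartheta)^{2h+2}.\tag{6}$$

### B.2 Proof of Lemma 4.5

Put $\vartheta=D^{\delta-1/2}$ and $\xi=D^{\beta-(h+1)/2}$, and note that $\Lambda\le D^{\delta/2}$. For independent uniform $U$ and $V$, a given entry of $UV^\top$ exceeds $\vartheta/p$ in absolute value with probability at most $2\exp(-D^{3\delta/2}/2)$. A union bound gives a family $\mathcal U$ of $\lfloor\exp(D^{3\delta/2}/8)\rfloor$ matrices with $\|UV^\top\|_{\rm op}\le\vartheta$ for all distinct pairs. By (6), these pairs satisfy
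$$|\langle f_U,f_V\rangle|\le e^2D^{\beta-h-1}\le\xi^2/2.$$

Fix a query $\psi$, and let $I$ be the set of $U\in\mathcal U$ with $\langle\psi,f_U\rangle>\xi$. By Cauchy–Schwarz,
$$\xi^2|I|^2\le\Big\|\sum_{U\in I}f_U\Big\|_2^2\le|I|e^\Lambda+|I|^2\xi^2/2,$$
so $|I|\le2e^\Lambda/\xi^2$. The same holds with the opposite sign. Thus, for each $\nu$, the Gaussian mean of $\psi$ is a valid answer for all but $4e^\Lambda/\xi^2\le\exp(D^\delta)$ of the matrices.

Draw $\nu$ and $U\in\mathcal U$ uniformly. Let the oracle return the Gaussian mean whenever it is valid, and the true mean otherwise. Fix the random bits of the algorithm and consider its run on Gaussian answers. With probability at least $1-\exp(2D^\delta)/|\mathcal U|=1-o(1)$, the actual run coincides with this one, whose output does not depend on $\nu$. The success probability is therefore at most $1/2+o(1)$. $\square$

### B.3 Choosing the parameters

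*Proof of Theorem 4.1.* Take $A_1,A_2$ from Section 4.1, with $p=2r$. The density of $A_\nu$ is at most $(3/2)^r$ times that of a mixture of laws $\mathcal N(x,I)$ with $|x|^2\le r$. Hence $\|A_\nu\|^2\le(9/4)^re^r\le e^{p^2}$.

The law $P_{A_\nu,U}$ is that of a uniform point of $sU^\top\Gamma_\nu$ plus the independent noise $U^\top\mathbf W+(I-U^\top U)G$. This noise has level $\sqrt{3/2}$, and the curve has reach at least $\tau_0=sc_h\sqrt r$.

For $k=1$, let $M$ be this curve. For $k\ge2$, place the curve in $\mathbb R^{D-k}$, and let $M$ be its product with a $(k-1)$-sphere of radius $\tau_0$ in the remaining coordinates. In both cases $M$ has $\nu$ components and reach at least $\tau_0$, since the reach of a product is the smaller of the two reaches. By Lemma 4.3, its volume is at most $C_2r^h\omega_k\tau_0^k$ for some $C_2=C_2(h,k)\ge2$.

The additional coordinates are independent of the others, and their law does not depend on $\nu$ or $U$. Averaging a query over them turns it into a query to $P_{A_\nu,U}$.

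Choose a prime $r$ between $\frac12(N/C_2)^{1/h}$ and $(N/C_2)^{1/h}$, and rescale space by $\tau/\tau_0$. The instance now has reach at least $\tau$, normalized volume at most $N$, and noise level
$$\sqrt{3/2}\;\tau/\tau_0\le C\tau N^{-1/(2h)}\le\sigma.$$

Finally $p\le N$. So for $D\ge N^{C'}$ we may apply Lemma 4.5 with $\beta/2$ in place of $\beta$, in dimension $D$ if $k=1$ and $D-k$ otherwise. The smaller value of $\beta$ absorbs the change of dimension, and the theorem follows. $\square$

## Appendix C. The two families of test functions

**Proof of Lemma 3.5.** In both cases $n$ will exceed a large constant times $K\log K$. The Chernoff bound then gives $|G_j|\ge n/K$ for all $j$, with probability at least $0.99$.

Condition on the points $x_i$. The vectors $z_i$ are then independent and have level $\sigma$. A union bound over the samples and a $1/2$-net of the sphere gives $\max_i|z_i|\le\rho$ with probability at least $0.99$.

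*Case 1.* For a unit vector $e$, let $f_e(u)=K(|\langle e,u\rangle|/b-1)_+$. Let $\mathcal F$ consist of all mixtures of these functions over the sphere. Condition (F2) is immediate. Integrating the sub-Gaussian tail gives
$$\mathbb Ef_e(z_i)\le2K(\sigma/b)^2e^{-b^2/(2\sigma^2)}\le1/2.$$
Symmetrization and contraction, together with $\mathbb E|z_i|^2\le\sigma^2D$, give
$$\mathbb E\sup_e\big|\mathrm{avg}_j\big(f_e(z_i)-\mathbb Ef_e(z_i)\big)\big|\le\frac{4K\sigma}b\sqrt{\frac D{|G_j|}}.$$
Take $n=\lceil CK^5D\rceil$ with $C$ large. Markov's inequality and a union bound over the at most $K$ groups give (F1) with probability at least $0.99$.

*Case 2.* Let $\mathcal L$ be the set of linear functionals $L$ on forms of degree $2h$ in $v\in\mathbb R^D$ that are nonnegative on squares and satisfy $L(|v|^{2h})=1$. The matrix $L(v^{\otimes h}(v^{\otimes h})^\top)$ is positive semidefinite with trace one, so $\mathcal L$ is compact and convex. Put
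$$\mathcal F=\Big\{u\mapsto L(\langle u,v\rangle^{2h})\big/(C_1\sigma\sqrt h)^{2h}\ :\ L\in\mathcal L\Big\}.$$
These functions are nonnegative. They are convex, because the second derivative in direction $w$ is a positive multiple of $L\big((\langle u,v\rangle^{h-1}\langle w,v\rangle)^2\big)$. For (F2), take $L$ to be evaluation at $e$ and use $|t|\le b(1+(t/b)^{2h})$.

For (F1) we use the theorem of Diakonikolas, Hopkins, Pensia and Tiegel [6]. It gives an absolute constant $C_0$ such that, for every centered $\sigma$-sub-Gaussian vector $Z$, the polynomial
$$(C_0\sigma\sqrt h)^{2h}|v|^{2h}-\mathbb E\langle Z,v\rangle^{2h}$$
is a sum of squares.

Fix a group, and let
$$B_i=z_i^{\otimes h}(z_i^{\otimes h})^\top,\qquad H=\mathrm{avg}_j\,\mathbb EB_i+\sigma^{2h}I.$$
The matrices $H^{-1/2}B_iH^{-1/2}\mathbf 1_{|z_i|\le\rho}$ are independent and positive semidefinite, with norm at most $(\rho/\sigma)^{2h}$. The average of their expectations is at most $I$. By the matrix Chernoff bound [25, Theorem 1.1], their average is at most $6I$ except with probability
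$$D^h\,2^{-6|G_j|(\sigma/\rho)^{2h}}.$$
Take $n=\lceil C_hK(D+\log K)^h\log(DK)\rceil$ with $C_h$ large. This probability is then at most $1/(100K)$.

Outside these exceptional events, $\mathrm{avg}_jB_i\preceq6H$ in every group. Hence, for every $L\in\mathcal L$,
$$\mathrm{avg}_jL(\langle z_i,v\rangle^{2h})\le6\big((C_0\sigma\sqrt h)^{2h}+\sigma^{2h}\big)\le(C_1\sigma\sqrt h)^{2h}$$
for a suitable absolute constant $C_1$. This is (F1).

It remains to solve (1). The value $\Phi(u)$, and a function $f$ attaining it, can be approximated by a semidefinite program of size $D^{O(h)}$. This gives a weak separation oracle. The feasible set contains every $u$ with $\max_i|u_i|\le\sigma$, and every feasible $u$ satisfies $\max_i|u_i|\le C_1\sigma\sqrt h\,(2n)^{1/(2h)}$. The objective is $1$-Lipschitz in the norm $\max_i|u_i|$, and the required accuracy is $\eta/K\ge\sigma/K$. The ellipsoid method therefore finds a nearly feasible, nearly optimal point in polynomial time. Since $\Phi$ is homogeneous, scaling this point slightly towards $0$ makes it feasible while staying within the required accuracy. $\square$
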